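# Cumulative $\mathcal H_2$ Reduction with Optimal Steps Can Square the Reduced Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cumulative reduction builds a reduced model by repeatedly reducing the remaining error. CUREd SPARK does this with locally $\mathcal H_2$ optimal steps of order two, and its error is known to decrease monotonically. We study how much more can be guaranteed for real single-input single-output systems.

We give an explicit system of infinite order whose best errors decay geometrically, but on which CUREd SPARK has error at least $2^{-10-9\sqrt N}$ at accumulated order $N$, whichever stationary points it selects. Matching the best model of order $r$ then takes order $\Omega(r^2)$. For globally optimal steps of order at least two, with largest order $Q$, we determine the worst-case error up to constants in the exponent. It is $\exp(-\Theta(\max\{Q,\sqrt N\}))$ under geometric decay of the best errors, and the relative error is $\exp(-\Theta(N/n))$ for systems of order at most $n$, provided $n\ge4Q$. On one system with geometrically decaying best errors, no sequence of stationary steps of bounded order converges geometrically. Finally, a third-order example shows that steps of order two can all be strict local minimizers while the error does not tend to zero.

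## 1 Introduction

Interpolatory model reduction requires a reduced order and a set of interpolation frequencies. The cumulative reduction scheme (CURE) of Panzer, Wolf, Lohmann and coauthors [12, 13, 18] chooses both adaptively. It computes a small reduced model, removes an all-pass factor from the error, and reduces what is left. In CUREd SPARK, each small model has order two and is locally $\mathcal H_2$ optimal. Seiwald, Castagnotto, Stykel and Lohmann [17] extended the method to differential-algebraic equations (DAEs). The guarantees stated there are stability, $\mathcal H_2$ pseudo-optimality of the accumulated model, and monotonic decrease of the error. They leave open whether the error tends to zero, and whether the selected order is comparable to the smallest possible one.

The closest quantitative results come from greedy approximation. With globally optimal complex steps of order one, CURE is the adaptive Fourier decomposition of Qian and Wang [15]. It converges, with rate $O(N^{-1/2})$ on absolutely summable combinations of normalized kernels [16]; see [6] for refinements. A root-exponential upper bound for a rational greedy algorithm on an interval is given in [9]. These are upper bounds over classes of functions. The classical examples of slow greedy convergence [4] use specially designed dictionaries. For greedy reduced bases, geometric decay of the best errors was first shown to give a root-exponential rate [2], and this loss was later removed [3]. We show that for CURE the loss cannot be removed. We know of no earlier lower bound of this kind for CURE or for adaptive Fourier decomposition.

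All results concern real single-input single-output (SISO) systems. For steps of order at most three, we bound the accumulated order from below in terms of the residues of closely spaced modes. Only the first-order optimality conditions are used, so neither a better optimizer nor a look-ahead choice among local optima can avoid the bound. For globally optimal steps we obtain sharp bounds for arbitrary step orders $q_k\ge2$, with constants independent of these orders. For merely stationary steps of bounded order greater than three, we prove that geometric convergence can be lost, but we do not determine the rate.

Section 2 describes CURE in terms of transfer functions. Section 3 treats CUREd SPARK, and Section 4 treats steps of higher order. Section 5 derives the matching upper bounds by known techniques. Section 6 shows that these upper bounds fail for steps that are only locally optimal.

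## 2 Fundamentals of Cumulative Reduction

In [17], the polynomial part of the transfer function of a stable DAE is retained and the strictly proper part $G$ is reduced. Every real, stable, strictly proper rational function arises in this way, so we work directly with $G$.

Let $\mathcal H_2$ be the Hardy space of the open right half-plane $\mathbb C_+$, including its nonrational elements, with
$$\|F\|^2=\frac1{2\pi}\int_{\mathbb R}|F(\mathrm i\omega)|^2\,d\omega .$$
Put $F^\circ(s)=\overline{F(\bar s)}$ and call $F$ *real* if $F^\circ=F$. The order of a rational function is its McMillan degree. An *all-pass factor* of degree $q\ge0$ is a product
$$B(s)=\prod_{l=1}^q\frac{s-\sigma_l}{s+\bar\sigma_l},\qquad \sigma_l\in\mathbb C_+ .$$
If $\chi$ is its denominator, then
$$\mathcal K_B:=\mathcal H_2\ominus B\mathcal H_2=\{p/\chi:\deg p<q\}.$$
Let $P_B$ be the orthogonal projection onto $\mathcal K_B$, and let $T_B$ be the adjoint of multiplication by $B$. Since this multiplication is an isometry,
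$$F=P_BF+B\,T_BF,\qquad \|F\|^2=\|P_BF\|^2+\|T_BF\|^2,\qquad T_BT_{D}=T_{BD}.\tag{1}$$
In particular, each space $\mathcal K_D=\ker T_D$ is invariant under every $T_B$. The function $1/(s+\bar\mu)$ is the reproducing kernel at $\mu\in\mathbb C_+$, which gives
$$T_B\,\frac1{s+\bar\mu}=\frac{\overline{B(\mu)}}{s+\bar\mu}.\tag{2}$$
For real $G$, the best error of a real stable model of order at most $r$ is
$$\delta_r(G)=\inf\{\|T_BG\|: B\text{ real},\ \deg B\le r\}.$$

**Definition 1.** A *run* on a real $G\in\mathcal H_2$ is a sequence
$$G_0=G,\qquad G_k=T_{B_k}G_{k-1},$$
with real all-pass factors $B_k$ of degrees $q_k\ge1$, called the step orders. We write
$$E_k=\|G_k\|,\qquad N_k=q_1+\dots+q_k,\qquad Q_k=\max_{l\le k}q_l .$$
Step $k$ is called

- *optimal* if $B_k$ minimizes $\|T_BG_{k-1}\|$ over all real $B$ of degree $q_k$;
- *locally optimal* if $B_k$ is a local minimizer of this problem;
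- *stationary* if $G_k\in B_k\mathcal H_2$.

A run has one of these properties if all its steps have it.

**Remark 1.** This is CURE with pseudo-optimal steps. The pseudo-optimal model with shifts $\sigma_l$ is $P_BG$. In the factorization $G-G_{\mathrm r}=G_\perp\widetilde G_{\mathrm r}$ of [17, Section 6.2], one has $\widetilde G_{\mathrm r}=B$ and $G_\perp=T_BG$. After $k$ steps, the accumulated model is $P_{B_1\cdots B_k}G$. It has $N_k$ states and error $E_k$. CUREd SPARK, with each inner optimization solved exactly, produces a locally optimal run with $q_k=2$. For the existence of optimal steps, see [1].

Stationarity says that the error $B_kG_k$ of step $k$ is divisible by $B_k^2$. These are the Hermite conditions of Meier and Luenberger [10], which also hold at fixed points of the iterative rational Krylov algorithm [7]. We recall the proof of their necessity in order to cover degenerate cases.

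**Lemma 1** ([8, 10]). *Every locally optimal step is stationary.*

*Proof.* Let $B$ be a local minimizer of degree $q$ for a real function $F$, and write $P_BF=p/\chi$.

Suppose that $p$ and $\chi$ are coprime. Varying both shows that $F-p/\chi$ is orthogonal to $(p_1\chi-p\chi_1)/\chi^2$ for all real polynomials $p_1,\chi_1$ of degree less than $q$. These functions span $\mathcal K_{B^2}$. Hence $B\,T_BF\in B^2\mathcal H_2$.

Otherwise, $p$ and $\chi$ have a nonconstant real common factor $d$. Replace $d(s)$ in $\chi$ by $d(s+t)$ for small real $t$, and call the resulting all-pass factor $B_t$. Then $p/\chi\in\mathcal K_{B_t}$, and local minimality forces $P_{B_t}F=p/\chi$. Thus $F-p/\chi$ vanishes at the zeros of every $B_t$. These fill a segment, so $T_BF=0$. ∎

Two calculations will be done on the unit disc. The map
$$(Uf)(s)=\frac{\sqrt2}{s+1}\,f\Big(\frac{s-1}{s+1}\Big)$$
is unitary from $H^2(\mathbb D)$ onto $\mathcal H_2$. An all-pass factor $B$ corresponds to a Blaschke product $\sum_l b_lz^l$ of the same degree, and $T_B$ corresponds to
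$$z^n\mapsto \bar b_0z^n+\bar b_1z^{n-1}+\dots+\bar b_n.\tag{3}$$

## 3 A Lower Bound for CUREd SPARK

By (2), a shift at the mirror image of a pole removes that pole. In a stationary step, however, the new remainder must vanish at the shift. If the pole has a close neighbor, its new residue must be large enough to cancel the neighbor's contribution there. We turn this observation into a bound on the order.

### 3.1 Systems with Close Pairs of Modes

**Definition 2.** Let $\omega_1<\omega_2<\cdots$ be finitely or infinitely many positive even integers with gaps of at least four, and let $\mathcal N=\{\pm\omega_j\pm1\}$. A *paired system* is a function
$$G(s)=\sum_{\nu\in\mathcal N}\frac{c_\nu}{s+\bar\mu_\nu},\qquad \mu_\nu=1+\mathrm i\nu,\qquad c_{-\nu}=\bar c_\nu\ne0,\qquad \sum_\nu|c_\nu|<\infty .$$
The strength of pair $j$ and its coupling to the other modes are
$$\gamma_j=\min\{|c_{\omega_j-1}|,|c_{\omega_j+1}|\},\qquad 
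\eta_j=\sum_{\nu\ne\omega_j\pm1}\frac{|c_\nu|}{|\nu-\omega_j|}.$$

The impulse response of $G$ is $e^{-t}\sum_\nu c_\nu e^{\mathrm i\nu t}$. All $\nu$ are odd, so the squared modulus of this sum has period $\pi$, and its integral over a period is $\pi\|c\|_{\ell^2}^2$. Therefore $\|G\|^2/\|c\|_{\ell^2}^2$ lies between $\pi/(e^{2\pi}-1)$ and $\pi/(1-e^{-2\pi})$. This gives
$$\tfrac1{14}\|c\|_{\ell^2}\le\|G\|\le2\|c\|_{\ell^2}.\tag{4}$$
By (2), each remainder $G_k$ has the same form, with residues
$$c_\nu^{(k)}=\overline{B_k(\mu_\nu)}\,c_\nu^{(k-1)},$$
which may vanish. Let $\gamma_j^{(k)}$ be the strength of pair $j$ in $G_k$. Each pair accounts for four residues, so (4) yields
$$\sum_j\big(\gamma_j^{(k)}\big)^2\le49E_k^2 .\tag{5}$$

**Theorem 1.** *Every stationary run on a paired system with step orders at most three satisfies*
$$N_k\ \ge\ \frac1{12}\sum_j\log^+\frac{\gamma_j}{\max\{\gamma_j^{(k)},\,3\eta_j\}},$$
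*where $\log^+x=\max\{\log x,0\}$.*

*Proof.* Say that a zero $\sigma$ of $B_l$ *hits* a positive $\nu\in\mathcal N$ if $|\sigma-\mu_\nu|<1$. Such a zero has positive imaginary part and hits only one $\nu$. A real all-pass factor of degree at most three has at most one zero with positive imaginary part. Hence each step contains at most one hit, and none if $q_l=1$.

We first bound the effect of a shift on the residues that it does not hit. For $\sigma=x+\mathrm iy$, put
$$\rho_\nu(\sigma)=\frac{|\sigma-\mu_\nu|}{|\sigma+\bar\mu_\nu|}.$$
Comparing the sum of a unimodal function with its integral gives
$$\sum_{\nu\text{ odd}}\big(1-\rho_\nu(\sigma)^2\big)
=\sum_{\nu\text{ odd}}\frac{4x}{(1+x)^2+(y-\nu)^2}\le1+2\pi<8 .$$
If $\sigma$ does not hit $\nu>0$, then $\rho_\nu(\sigma)\ge1/3$, because $\sigma+\bar\mu_\nu=\sigma-\mu_\nu+2$. For $\rho\in[1/3,1]$, convexity in $\rho^2$ gives $\log(1/\rho)\le\frac54(1-\rho^2)$. Consequently,
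$$\sum_{\nu>0\text{ not hit by }\sigma}\log\frac1{\rho_\nu(\sigma)}\le10 .\tag{6}$$

Define $\lambda_j^{(l)}$ as the sum of $\log(1/\rho_\nu(\sigma))$ over $\nu=\omega_j\pm1$ and over the zeros $\sigma$ of $B_l$ that do not hit $\nu$. Add $\log8$ to this sum if step $l$ hits one of $\omega_j\pm1$. By (6),
$$\lambda_j^{(l)}\ge0,\qquad \sum_j\lambda_j^{(l)}\le12q_l .\tag{7}$$
Put $X_j^{(k)}=\gamma_j\exp\big(-\sum_{l\le k}\lambda_j^{(l)}\big)$. We claim that
$$X_j^{(k)}\le\max\{\gamma_j^{(k)},3\eta_j\}.\tag{8}$$
This holds for $k=0$. For the induction step, we may assume that $X:=X_j^{(k)}>3\eta_j$. Then $X_j^{(k-1)}>3\eta_j$ as well, so $\gamma_j^{(k-1)}\ge X_j^{(k-1)}$. If step $k$ does not hit pair $j$, the definition of $\lambda_j^{(k)}$ gives $\gamma_j^{(k)}\ge X$.

Now let $\sigma$ hit $\nu$, where $\{\nu,\nu'\}=\{\omega_j-1,\omega_j+1\}$. No zero of $B_k$ hits $\nu'$, so $|c_{\nu'}^{(k)}|\ge8X$. We have
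$$|\sigma+\bar\mu_\nu|\ge1,\qquad |\sigma+\bar\mu_{\nu'}|\le1+2\sqrt2<4 .$$
Every other $\xi\in\mathcal N$ satisfies $|c_\xi^{(k)}|\le|c_\xi|$ and
$$|\sigma+\bar\mu_\xi|\ge|\xi-\omega_j|-2\ge\tfrac13|\xi-\omega_j| .$$
Stationarity gives $G_k(\sigma)=0$. Therefore
$$|c_\nu^{(k)}|\ge\frac{|c_\nu^{(k)}|}{|\sigma+\bar\mu_\nu|}\ge\frac{8X}4-3\eta_j>X .$$
This proves (8). The $j$th term in the theorem is thus at most $\sum_{l\le k}\lambda_j^{(l)}$, and (7) completes the proof. ∎

### 3.2 Two Explicit Examples

The first example shows that the accumulated order can exceed the full order by an arbitrarily large factor.

**Corollary 1.** *Let $n=4m$, $0<\varepsilon<1/40$, and let $\omega\ge n/\varepsilon$ be an even integer. Let $G$ be the paired system of order $n$ with $\omega_j=j\omega$ for $j=1,\dots,m$ and all $c_\nu=1$. If a stationary run with step orders at most three reaches $E_k\le\varepsilon\|G\|$, then*
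$$N_k\ge\frac n{96}\log\frac1{40\varepsilon}.$$

*Proof.* We have $\eta_j\le n/(\omega-1)\le2\varepsilon$ and, by (4), $\|G\|\le4\sqrt m$. By (5), $\sum_j(\gamma_j^{(k)})^2\le784\,m\varepsilon^2$. Hence at least $m/2$ pairs satisfy $\gamma_j^{(k)}\le40\varepsilon$. Apply Theorem 1 to these pairs. ∎

The second example is a single system on which the order is squared.

**Corollary 2.** *For $J\in\mathbb N\cup\{\infty\}$, let $W_J$ have the impulse response*
$$4e^{-t}\cos t\ \sum_{j=1}^J2^{-j}\cos(4^jt).$$
*Then $\delta_r(W_J)\le4\cdot2^{-r/4}$ for all $r$. Every stationary run on $W_J$ with step orders at most three satisfies*
$$E_k\ge2^{-10-9\sqrt{N_k}}\qquad\text{whenever }\ 9\sqrt{N_k}+6\le J .$$
*In particular, for $J=\infty$ and $r\ge48$, reaching $E_k\le\delta_r(W_\infty)$ requires $N_k\ge\big((r-48)/36\big)^2$.*

*Proof.* This is the paired system with $\omega_j=4^j$ and residues $2^{-j}$ in pair $j$. Keeping at most the first $\lfloor r/4\rfloor$ pairs and using (4) gives
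$$\delta_r(W_J)\le\tfrac4{\sqrt3}\,2^{-\lfloor r/4\rfloor}\le4\cdot2^{-r/4}.$$
We have $\sum|c_\nu|\le4$, and $|\nu-\omega_j|\ge4^j/2$ for $\nu\neq\omega_j\pm1$. Hence $\eta_j\le8\cdot4^{-j}$ and $\gamma_j/(3\eta_j)\ge2^{j-5}$.

Let $M=\lfloor4.5\sqrt{N_k}\rfloor+1$, so that $2M+4\le J$. Suppose that $E_k\le2^{-2M-8}$. Then $\gamma_j^{(k)}\le2^{-2M-5}$ by (5). Applying Theorem 1 to the pairs $j=l+5$ with $1\le l\le2M-1$ gives
$$12N_k\ge\log2\sum_{l=1}^{2M-1}\min\{l,2M-l\}=M^2\log2>14N_k,$$
a contradiction. Thus $E_k>2^{-2M-8}\ge2^{-10-9\sqrt{N_k}}$. The last assertion follows by comparing the two bounds. ∎

**Remark 2.** The loss is caused by optimizing the individual steps. By (2), pseudo-optimal steps of order two with shifts $\mu_\nu,\mu_{-\nu}$ reproduce the system of Corollary 1 exactly at order $n$. Taken in order of increasing frequency, they also converge geometrically on $W_\infty$.

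## 4 Lower Bounds for Steps of Higher Order

A step of order four can remove a whole pair together with its conjugate, so larger steps need different examples. We place many small systems at distant frequencies and compare CURE with a decoupled problem.

### 4.1 Decoupling of Distant Frequencies

Fix finitely or countably many rational functions $u_j\in\mathcal H_2$, called *cells*, with $\sum_j\|u_j\|<\infty$. They need not be real. Frequencies $\omega_j>0$ define the real system
$$G(s)=\sum_j\big(u_j(s-\mathrm i\omega_j)+u_j^\circ(s+\mathrm i\omega_j)\big).\tag{9}$$
For real $B$, the function $T_BG$ has the same form, with cells $T_{B(\cdot+\mathrm i\omega_j)}u_j$.

**Definition 3.** Let $I$ be a finite set of cell indices. A *decoupled run* on $I$ with step orders $q_1,\dots,q_k$ consists of all-pass factors $\beta_{l,j}$, possibly complex or of degree zero, and functions $u_{l,j}$ such that
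$$\sum_{j\in I}\deg\beta_{l,j}\le\frac{q_l}2,\qquad u_{0,j}=u_j,\qquad u_{l,j}=T_{\beta_{l,j}}u_{l-1,j}.$$
Its error is $\widehat E_k=\big(2\sum_{j\in I}\|u_{k,j}\|^2\big)^{1/2}$. It is *stationary* if $u_{l,j}\in\beta_{l,j}\mathcal H_2$ for all $l,j$. It is *optimal* if each family $(\beta_{l,j})_{j\in I}$ minimizes $\sum_{j\in I}\|u_{l,j}\|^2$ among all families of the same total degree.

**Lemma 2.** *A sequence of all-pass factors $B^{(n)}$ of bounded degree has a subsequence of constant degree with the following properties.*

1. *Each zero either converges in $\mathbb C_+$ or leaves every compact subset of $\mathbb C_+$.*
2. *If $\beta$ is the all-pass factor formed from the limits of the convergent zeros, then $B^{(n)}\to\zeta\beta$ locally uniformly for a constant $\zeta$ with $|\zeta|=1$.*
3. *On every space $\mathcal K_D$, we have $T_{B^{(n)}}\to\bar\zeta\,T_\beta$ in norm.*

*Proof.* The first property follows by passing to subsequences. If $\sigma$ leaves every compact set, then
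$$1-\Big|\frac{s-\sigma}{s+\bar\sigma}\Big|^2=\frac{4\operatorname{Re}s\operatorname{Re}\sigma}{|s+\bar\sigma|^2}\to0 .$$
By Montel's theorem, this factor tends to a unimodular constant along a subsequence, which gives the second property. It follows that $B^{(n)}w\to\zeta\beta w$ weakly for each $w\in\mathcal H_2$. The adjoints therefore converge weakly, and hence in norm on the finite-dimensional invariant space $\mathcal K_D$. ∎

**Lemma 3.** *Fix the cells, a finite index set $I$, step orders $q_1,\dots,q_k$, and $\varepsilon>0$. Suppose that every stationary decoupled run on $I$ with these orders has $\widehat E_k\ge\varepsilon$. Then there is $\Omega>0$ such that, whenever*
$$\omega_j\ge\Omega\quad\text{and}\quad|\omega_j-\omega_{j'}|\ge\Omega\qquad\text{for all }j\in I\text{ and all }j'\ne j,\tag{10}$$
*every stationary run on (9) with these orders has $E_k\ge\varepsilon/2$. The same holds with "optimal" in place of "stationary".*

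*Proof.* Otherwise, for each $\Omega=1,2,\dots$ there are frequencies satisfying (10) and a run with $E_k<\varepsilon/2$. We suppress their dependence on $\Omega$ and take limits along subsequences as $\Omega\to\infty$.

Choose for each $j$ a space $V_j$ of the form $\mathcal K_D$ that contains $u_j$. Let $F$ have the form (9), with cells $w_j\in V_j$ that may depend on $\Omega$ and satisfy $\|w_j\|\le\|u_j\|$. Let $R(F)$ be the sum of its terms with $j\notin I$. Translation by $\mathrm i\omega$ tends weakly to zero as $|\omega|\to\infty$. Since each $V_j$ is finite-dimensional and $\sum\|u_j\|<\infty$, dominated convergence gives
$$F(\cdot+\mathrm i\omega_j)-w_j\to0\quad\text{locally uniformly, for }j\in I,\tag{11}$$
$$\|F\|^2=2\sum_{j\in I}\|w_j\|^2+\|R(F)\|^2+o(1).\tag{12}$$

Apply Lemma 2 to $B_l(\cdot+\mathrm i\omega_j)$ for each $l\le k$ and $j\in I$, and call the limit factor $\beta_{l,j}$. Say that a zero $\sigma$ of $B_l$ is *attached* to $j\in I$ if $\sigma-\mathrm i\omega_j$ converges in $\mathbb C_+$. By (10), such a zero is attached to only one $j$ and eventually has positive imaginary part. As $B_l$ is real, $\sum_j\deg\beta_{l,j}\le q_l/2$.

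The $\beta_{l,j}$ thus define a decoupled run. By Lemma 2, cell $j\in I$ of $G_l$ converges to a unimodular multiple of $u_{l,j}$. By (12), $\widehat E_k\le\varepsilon/2$. To reach a contradiction, we show that the decoupled run is stationary or optimal, respectively.

*Stationary runs.* The function $G_l$ vanishes at the zeros of $B_l$, with multiplicities. By (11) and Hurwitz's theorem, $u_{l,j}\in\beta_{l,j}\mathcal H_2$.

*Optimal runs.* Fix $l$ and a competing family $(\widetilde\beta_j)_{j\in I}$ of the same total degree as $(\beta_{l,j})_{j\in I}$. Write $B_l=AD$, where $A$ contains the attached zeros and their conjugates. Put
$$\widetilde A(s)=\prod_{j\in I}\widetilde\beta_j(s-\mathrm i\omega_j)\,\widetilde\beta_j^\circ(s+\mathrm i\omega_j).$$
Then $\widetilde AD$ is real and has degree $q_l$.

Each elementary factor of $A$ or $\widetilde A$ equals $1-2\operatorname{Re}\sigma/(s+\bar\sigma)$, where $\operatorname{Re}\sigma$ is bounded and $\operatorname{Im}\sigma=\pm\omega_j+O(1)$ for some $j\in I$. So for $j'\notin I$, both $A(\cdot+\mathrm i\omega_{j'})$ and $\widetilde A(\cdot+\mathrm i\omega_{j'})$ tend to $1$ locally uniformly. As in Lemma 2, the corresponding operators tend to the identity on $V_{j'}$. By dominated convergence,
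$$\|R(T_{AD}G_{l-1})-R(T_{\widetilde AD}G_{l-1})\|\to0 .$$
Since $D$ has no attached zeros, the norm of cell $j\in I$ of $T_{\widetilde AD}G_{l-1}$ tends to $\|T_{\widetilde\beta_j}u_{l-1,j}\|$. Optimality of $B_l$ and (12) now give
$$\sum_{j\in I}\|u_{l,j}\|^2\le\sum_{j\in I}\|T_{\widetilde\beta_j}u_{l-1,j}\|^2 .$$
Hence the decoupled run is optimal. ∎

### 4.2 Optimal Steps

We arrange the cells so that it is always better to shrink several of them than to remove one. The building blocks are the unit vectors
$$\phi_\pm=U\big(\tfrac12(\sqrt3z\pm1)\big),$$
which have order two.

**Lemma 4.** *Let $\gamma>0$ and $u_j=\gamma\,3^{-j/(2m)}\phi_+$ for $j=0,\dots,m-1$. Every optimal decoupled run on these cells with $Q_k\le m$ satisfies*
$$\widehat E_k\ge3^{-N_k/(4m)}\widehat E_0 .$$

*Proof.* Let $t=1/\sqrt3$ and $f(z)=z+t$. A factor of degree one with zero $a\in\mathbb D$ lowers $\|f\|^2$ by
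$$(1-|a|^2)|a+t|^2\le(1-|a|^2)(|a|+t)^2 .$$
The derivative of $(1-\rho^2)(\rho+t)^2$ is $2(\rho+t)(1-t\rho-2\rho^2)$. Hence the unique best zero is $a=t$. By (3), the remainder is a unimodular multiple of $t(z-t)$. By the symmetry $z\mapsto-z$, the unique best factor of degree one maps $\phi_\pm$ to a unimodular multiple of $\phi_\mp/\sqrt3$.

Let $P$ be the total degree used so far. We claim that all cells are multiples of $\phi_+$ or $\phi_-$, and that their squared norms in decreasing order are
$$w_j=\gamma^2\,3^{-(P+j)/m},\qquad j=0,\dots,m-1 .$$
This holds initially. Consider a further step, of total degree $p\le m/2$. A factor of degree one lowers $w_j$ by at most $2w_j/3$. A factor of higher degree lowers it by at most $2w_j/3+w_j/3$. The total decrease is therefore bounded by a sum of at most $p$ entries of the list
$$\tfrac23w_0,\dots,\tfrac23w_{m-1},\quad\tfrac13w_0,\dots,\tfrac13w_{m-1}.$$
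For $j<p$ we have $w_j>w_0/\sqrt3>w_0/2$. So the first $p$ entries are strictly larger than all the others. Their sum is attained exactly when each of the $p$ largest cells receives its best factor of degree one. This replaces $w_j$ by $w_j/3$ for $j<p$, which proves the claim for $P+p$.

It follows that $\widehat E_k^2=3^{-P/m}\widehat E_0^2$ with $P\le N_k/2$. ∎

**Theorem 2.** *For every $n=4m$ and every $N_*$, there is a real rational $G\in\mathcal H_2$ of order $n$ such that every optimal run with $Q_k\le n/4$ and $N_k\le N_*$ satisfies*
$$E_k\ge\tfrac14\,3^{-N_k/n}\,\|G\| .$$

*Proof.* Insert the cells of Lemma 4 into (9). Only finitely many sequences of step orders have $N_k\le N_*$, so one $\Omega$ in Lemma 3 serves for all of them. By (12), $\|G\|\le2\widehat E_0$ once $\Omega$ is large enough. ∎

### 4.3 Stationary Steps

A stationary step need not prefer the largest cells. We therefore need a cell that no sequence of stationary steps of bounded degree can remove.

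**Lemma 5.** *For every $p\ge1$ there are a rational $v_p\in\mathcal H_2$ of order $p+1$ and norm one, and a number $\varepsilon_p>0$, with the following property. If $w_0=v_p$ and*
$$w_l=T_{\beta_l}w_{l-1}\in\beta_l\mathcal H_2,\qquad\deg\beta_l\le p,\qquad l=1,\dots,L,\tag{13}$$
*with $L\le p^2$, then $\|w_L\|\ge\varepsilon_p$.*

*Proof.* Let $w_0=\sum_{j=0}^pc_j/(s+\bar\mu_j)$ with nodes $\mu_j\in\mathbb C_+$. Choose the $4p+4$ real and imaginary parts of the $c_j$ and $\mu_j$ to be algebraically independent over $\mathbb Q$. We first show that no finite sequence (13) starting from this $w_0$ reaches zero.

Suppose that $w_L\ne0=w_{L+1}$. Then $w_L\in\mathcal K_{\beta_{L+1}}$, so $w_L$ has $d\le p$ nonzero residues. Collect the real and imaginary parts of

- the $d$ nodes and $d$ residues of $w_L$, and
- the last nonzero value of each of the other $p+1-d$ residues.

Let $\mathbb F$ be the field of complex numbers that are algebraic over the field generated by these real numbers. It is algebraically closed and closed under conjugation. Its transcendence degree is at most $4d+2(p+1-d)\le4p+2$.

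We show by backward induction that the nodes and residues of each $w_l$ lie in $\mathbb F$. This holds for $l=L$. If it holds for some $l\ge1$, then the zeros of the nonzero function $w_l$ lie in $\mathbb F$. By (13), so do the zeros of $\beta_l$. Let $\mu$ be a node of $w_{l-1}$.

- If $\beta_l(\mu)\ne0$, then $\mu$ is a node of $w_l$. By (2), its residue in $w_{l-1}$ is obtained by dividing by $\overline{\beta_l(\mu)}\in\mathbb F$.
- If $\beta_l(\mu)=0$, then $\mu\in\mathbb F$, and its residue in $w_{l-1}$ is one of the collected values.

Thus $\mathbb F$ contains all $4p+4$ independent numbers, a contradiction.

Now put $v_p=w_0/\|w_0\|$. Padding with factors of degree zero, we may assume $L=p^2$. If $\|w_L\|$ could be arbitrarily small, Lemma 2 and Hurwitz's theorem would give a limit sequence satisfying (13) with $w_L=0$. This has just been excluded. ∎

### 4.4 One System for All Step Orders

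**Theorem 3.** *There are a real nonrational $G\in\mathcal H_2$ and a constant $C$ such that $\delta_r(G)\le Ce^{-r/24}$ for all $r$ and the following statements hold.*

1. *Every optimal run, with arbitrary step orders, satisfies*
$$E_k\ge\tfrac12\exp\big(-3\max\{Q_k,\sqrt{N_k}\}\big)\qquad\text{for all }k\ge1 .$$
2. *Every infinite stationary run with bounded step orders satisfies $E_k^{1/N_k}\to1$.*

*Proof.* We use one level of cells for each $m=2,4,8,\dots$ Let $p_m$ be the largest $p\le m-1$ with $\varepsilon_p\ge e^{-m}$. It exists for all large $m$ and tends to infinity. Level $m$ has two groups.

- The group $I_m$ consists of the $m$ cells of Lemma 4 with $\gamma=e^{-m}$.
- The group $I_m'$ consists of $\lfloor m/(p_m+1)\rfloor\ge m/(4p_m)$ copies of $e^{-m}v_{p_m}$. It is empty if $p_m$ does not exist.

The norms of all these cells are summable.

By Lemma 4, an optimal decoupled run on $I_m$ with $Q_k\le m$ and $N_k\le m^2$ has error at least $e^{-m}3^{-m/4}\ge e^{-3m/2}$.

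A stationary decoupled run on $I_m'$ with $Q_k\le p_m$ and $N_k\le mp_m/2$ uses total degree at most $mp_m/4$. Some cell therefore receives at most $p_m^2$ nonconstant factors. By Lemma 5, the error is at least $e^{-m}\varepsilon_{p_m}\ge e^{-2m}$.

Each level involves only finitely many sequences of step orders. Lemma 3 thus provides one separation $\Omega_m$ for level $m$, which does not depend on the frequencies. List the cells level by level and choose increasing positive frequencies, the first being at least $\Omega_2$. Make each gap at least as large as the separations of both adjacent cells. Then (10) holds at every level, and the system (9) satisfies
$$E_k\ge\tfrac12e^{-3m/2}\quad\text{for optimal runs with }Q_k\le m,\ N_k\le m^2,\tag{14}$$
$$E_k\ge\tfrac12e^{-2m}\quad\text{for stationary runs with }Q_k\le p_m,\ N_k\le mp_m/2 .\tag{15}$$

For the first statement, apply (14) with the least level $m\ge\max\{Q_k,\sqrt{N_k}\}$. This level is at most twice that maximum.

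For the second statement, let $k$ be large and take the least level $m$ with $N_k\le mp_m/2$. Then $Q_k\le p_m$ and $N_k>mp_{m/2}/4$. By (15),
$$\log\frac1{2E_k}\le2m<\frac{8N_k}{p_{m/2}}=o(N_k).$$
Together with $E_k\le\|G\|$, this gives $E_k^{1/N_k}\to1$.

Finally, level $m$ contributes order at most $6m$ and norm at most $4me^{-m}$ to $G$. The levels up to $m$ have total order at most $12m$. Keeping them when $12m\le r<24m$ gives
$$\delta_r(G)\le\sum_{m'\ge2m}4m'e^{-m'}\le Ce^{-m}\le Ce^{-r/24}.$$
Enlarging $C$ covers $r<24$. ∎

## 5 Sharpness of the Bounds

We now show that optimal runs attain these rates. The argument combines a Bernstein-type inequality with the standard greedy recursion of [11], and is included to certify sharpness. The inequality is a dual form of those of Pekarskii [14]. Our proof follows Dyn'kin's use of area integrals of Blaschke products [5].

**Lemma 6.** *There is an absolute constant $C_0\ge1$ such that, for every $F\in\mathcal H_2$ and every all-pass factor $B$ of degree $r\ge1$,*
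$$\|P_BF\|^2\le C_0\,r\,M(F)^2,\qquad M(F)^2:=\sup_{\sigma\in\mathbb C_+}2\operatorname{Re}\sigma\,|F(\sigma)|^2 .$$

*Proof.* Let $g\in\mathcal K_B$ have norm one. Then $h(s)=B(s)\overline{g(-\bar s)}$ also lies in $\mathcal K_B$ and has norm one. On the imaginary axis, $\bar g=h\bar B$.

Write $s=x+\mathrm iy$. The integral $\frac1{2\pi}\int Fh\bar B\,dy$ tends to $\langle F,g\rangle$ as $x\to0$ and to zero as $x\to\infty$. Integration by parts in $y$ shows that its derivative in $x$ is $\frac1\pi\int Fh\overline{B'}\,dy$. Hence
$$\langle F,g\rangle=-\frac1\pi\iint_{\mathbb C_+}Fh\overline{B'}\,dx\,dy .$$
Put $u=1-|B|^2$ and $h^*(y)=\sup_{x>0}|h(x+\mathrm iy)|$. The Schwarz–Pick inequality $|B'|\le u/(2x)$ gives
$$|\langle F,g\rangle|\le M(F)\int_{\mathbb R}h^*(y)\int_0^\infty u\,x^{-3/2}\,dx\,dy .\tag{16}$$
Let $S(y)=\int_0^\infty u^{3/2}x^{-2}\,dx$. Use Hölder's inequality on $x<1/S(y)$ and the bound $u\le1$ on $x>1/S(y)$. The inner integral in (16) is then at most $(2^{1/3}+2)\sqrt{S(y)}$.

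Hardy's inequality for $u^{3/4}$, which vanishes at $x=0$, gives $S(y)\le9\int_0^\infty u^{-1/2}|B'|^2\,dx$. Since $B$ covers the disc $r$ times,
$$\int_{\mathbb R}S(y)\,dy\le9r\iint_{\mathbb D}\frac{dA(z)}{\sqrt{1-|z|^2}}=18\pi r .$$
By the Hardy–Littlewood maximal theorem, $\|h^*\|_{L^2}$ is bounded by an absolute constant. Apply the Cauchy–Schwarz inequality in (16) and take the supremum over $g$. ∎

**Theorem 4.** *There is an absolute constant $c>0$ such that every optimal run on a real $G\in\mathcal H_2$ with step orders at least two satisfies*
$$E_k\le\delta_{Q_k}(G)\qquad\text{and}\qquad E_k^2\le\delta_r(G)^2+e^{-cN_k/r}\|G\|^2\quad\text{for all }r\ge1 .$$
*In particular, the following bounds hold for such runs.*

1. *If $G$ has order at most $n$, then $E_k\le e^{-cN_k/(2n)}\|G\|$.*
2. *If $\delta_r(G)\le Ae^{-\alpha r}$ for all $r\ge0$, with $\alpha>0$, then*
$$E_k\le2A\exp\big(-\min\{\alpha,c/4\}\max\{Q_k,\sqrt{N_k}\}\big).$$

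*Proof.* The operators $T_B$ are commuting contractions. Hence $\delta_r(F)\le\delta_r(G)$ whenever $F=T_BG$ with $B$ real. Applied before the largest step, this gives $E_k\le\delta_{Q_k}(G)$.

For such an $F$, put $\Delta(F)=\max\{\|F\|^2-\delta_r(G)^2,0\}$. By (1) and Lemma 6,
$$\Delta(F)\le\|F\|^2-\delta_r(F)^2\le C_0\,r\,M(F)^2 .$$
Choose $\sigma$ with $2\operatorname{Re}\sigma\,|F(\sigma)|^2\ge M(F)^2/2$. The left side is the squared norm of the projection of $F$ onto the kernel at $\sigma$. So the real factor of degree two with zeros $\sigma,\bar\sigma$ lowers $\|F\|^2$ by at least $M(F)^2/2$. It therefore multiplies $\Delta$ by at most $1-1/(2C_0r)$.

An optimal step of order $q\ge2$ is at least as good as $\lfloor q/2\rfloor\ge q/3$ successive factors of this kind. This proves the second inequality with $c=1/(6C_0)$. For the two special cases, take $r=n$ and $r=\lceil\sqrt{N_k}\,\rceil$, respectively. ∎

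The first case matches Corollary 1 and Theorem 2. The second matches Corollary 2 and the first part of Theorem 3.

## 6 Stagnation with Locally Optimal Steps

SPARK guarantees only a local optimum. The following example shows that this is not enough for convergence.

**Theorem 5.** *Let $0\le t_0<1$ and*
$$G(s)=\sqrt2\,\frac{(s-1)^2-t_0(s+1)^2}{(s+1)^3}.$$
*There is an infinite run with steps of order two in which every step is a strict local minimizer with positive definite Hessian, and*
$$E_k\ge\frac{1+t_0}2\,\|G\|\qquad\text{for all }k .$$

*Proof.* We have $G=U(z^2-t_0)$. SPARK parametrizes the real factors of degree two as $B=(s^2-2as+b)/(s^2+2as+b)$ with $a,b>0$. On the disc, $B$ becomes
$$\frac{z^2+xz+y}{1+xz+yz^2},\qquad x=\frac{2(1-b)}{1+2a+b},\quad y=\frac{1-2a+b}{1+2a+b}.$$
This change of parameters is a diffeomorphism onto the triangle $|x|<1+y<2$. By (3), the remainder of $z^2-t$ is
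$$yz^2+x(1-y)z+\big(1-y^2-ty-x^2(1-y)\big).$$
Its squared norm $\Phi(x,y)$ is the sum of the squares of the three coefficients.

For $t\in[0,1)$, put $\tau=(t+\sqrt{t^2+8})/4$. Then $t<\tau<1$ and $t=2\tau-1/\tau$. At $(x,y)=(0,-\tau)$, the remainder is $-\tau(z^2-\tau)$. Since $\Phi$ is even in $x$, we have $\Phi_x=\Phi_{xy}=0$ there. Moreover,
$$\Phi_y=-2\tau+2\tau^2(2\tau-t)=0,$$
$$\Phi_{xx}=2(1-\tau^2)(1+2\tau)>0,\qquad \Phi_{yy}=2+2\tau^{-2}-4\tau^2>0 .$$
This point is thus a strict local minimizer with positive definite Hessian.

Iterating $t\mapsto\tau$ gives an increasing sequence $t_k$ and a run with
$$G_k=(-1)^kt_1\cdots t_k\,U(z^2-t_k).$$
From $1-t=(1-\tau)(2+1/\tau)$ we obtain $1-t_k\le3^{-k}(1-t_0)$. Therefore
$$\frac{E_k}{\|G\|}\ge t_1\cdots t_k\ge1-\sum_{l\ge1}(1-t_l)\ge\frac{1+t_0}2 .\qquad∎$$

**Remark 3.** Along this run, the norm of the reduced model increases to a positive limit. The stopping rule of [17], which tests the relative increase of this norm, is therefore met for every tolerance. The relative error nevertheless stays as close to one as we like if $t_0$ is close to one. We do not claim that a particular trust-region implementation selects this run.

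## 7 Conclusions

The monotonic error decrease of CUREd SPARK cannot be strengthened to quasi-optimality of the reduced order. On an explicit SISO system, every choice of stationary steps needs order $\Omega(r^2)$ to match the best model of order $r$. When the best errors decay geometrically, globally optimal steps of order at least two achieve the error $\exp(-c\max\{Q,\sqrt N\})$ up to a constant factor, and only the constants can be improved. Local optimality alone does not guarantee convergence.

The lower bounds use lightly damped modes at widely separated frequencies, and their constants have not been optimized. They are worst-case statements, consistent with the good performance on the benchmarks in [17]. For stationary steps of bounded order greater than three, Theorem 3 excludes a general guarantee of geometric convergence. Whether the lower bound $\exp(-C\sqrt N)$ extends to all such steps remains open.
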